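# The slowest phantom and a Weyl law for data augmentation in emission tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the tracer distribution determines the speed of the EM algorithm and of the data augmentation Gibbs sampler in PET. In the small noise limit and on fine grids, the rates of their modes tend to the eigenvalues $\mu_1\ge\mu_2\ge\dots$ of the hit-and-run operator of the tracer density. We prove that one density, unique up to similarity, minimizes all partial sums of these rates at once. It is the uniform disc in the plane and the profile $\sqrt{1-|x|^2}$ in space. For every planar density with bounded support we express $\liminf m\mu_m^2$ as an integral over the sinogram. For densities that fill a convex mask we show that the limit exists and find exactly when it is finite. We also give a three-dimensional version. A by-product is a sharp inequality for the chords of arbitrary planar sets.

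## 1. Introduction

In emission tomography (ET), and in particular in positron emission tomography (PET), the scanner records the line along which photons travel but not their point of origin. Treating that point as missing data leads to the EM algorithm of Shepp and Vardi (1982) and to a Gibbs sampler.

Goncharov, Barat and Dautremer (2021), cited below as GBD, motivate their posterior learning method by the poor mixing of this sampler. In their Section 3 they plot, for one phantom, the correlation between successive samples against the mode number, and the curve climbs to one. Its dependence on the phantom raises two problems.

**Problem 1.** Find the tracer distribution for which data augmentation is slowest.

**Problem 2.** Find the law by which the correlations approach one.

We have not found Problem 1 in the literature. Related work falls into three groups.

- **Missing information.** Its link with convergence rates goes back to Dempster, Laird and Rubin (1977) and Liu, Wong and Kong (1994). In ET the Fisher information is often studied through local approximations (Fessler and Rogers, 1996).
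- **Exact spectra.** The X-ray transform has been diagonalized for the weights $(1-|x|^2)^q$ on a ball; see Louis (1984), Maass (1987) and Mishra, Monard and Zou (2022). This settles Problem 2 for that family.
- **Hit-and-run.** Work on this chain concerns its spectral gap and mixing time; see Lovász and Vempala (2006), Bou-Rabee, Eberle and Oberdörster (2024) and Kook and Vempala (2026). We need its whole spectrum.

For smooth bounded weights, Problem 2 would follow from the Weyl law of Birman and Solomyak (1977). But the Poisson weight is the reciprocal of the sinogram, which blows up on lines grazing the support. We shall see that these lines can change the order of the eigenvalues and can even destroy compactness.

We solve Problem 1 in every dimension, without symmetry or regularity assumptions. In the plane we solve Problem 2 for every density in the sense of lower limits and logarithmic means. We obtain a true limit on arbitrary planar convex masks and on smooth convex masks in space. For a smooth convex uniform phantom in the plane, the constant is a multiple of the Möbius invariant energy of O'Hara and Solanes (2015).

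Section 2 sets up the model and Section 3 computes one example. Section 4 shows that this example is extremal, Section 5 treats the asymptotics, and Section 6 lists what remains open. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notations

Let $D\ge2$ and let $Z$ be the space of unoriented lines in $\mathbb R^D$. A line is written $y+\mathbb R\theta$ with $y\perp\theta$, and $d\ell=dy\,d\theta$. Directions are taken up to sign and have total measure $\omega=|\mathbb S^{D-1}|/2$. We write $Rf(\ell)$ for the integral of $f$ over $\ell$, and $\ell_{xy}$ for the line through $x$ and $y$.

Functions also denote multiplication operators. For a bounded operator $S$ put
$$s_m(S)=\sup_{\dim V=m}\ \min_{f\in V,\ \|f\|=1}\|Sf\|,\qquad \|S\|_*=\sup_m m^{1/(2D)}s_m(S).$$
The positive constants $c,C$ may change from line to line.

### 2.2. Mathematical model for ET

Throughout, the tracer distribution $\lambda$ is a probability density on $\mathbb R^D$ with bounded support. An emission occurs at $X\sim\lambda$. An ideal scanner records $L=X+\mathbb R\theta$, where $\theta$ is uniform and independent of $X$.

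Partition the support into pixels or segments $Q_1,\dots,Q_p$, and partition $Z$ into bins $Z_1,\dots,Z_d$. Discard cells of probability zero. Put
$$\lambda_{*j}=P(X\in Q_j),\qquad a_{ij}=P(L\in Z_i\mid X\in Q_j),\qquad \Lambda^*=A\lambda_*.$$
If $\lambda$ is constant on each pixel, then $A=(a_{ij})$ is the usual geometric design. The observed and augmented Fisher informations are
$$F_{obs}=A^T\operatorname{diag}(1/\Lambda^*_i)A,\qquad F_{aug}=\operatorname{diag}(1/\lambda_{*j}).$$

For injective $A$, GBD give the small noise limit of the lag-one correlation of the linear statistic with coefficients $h$:
$$\gamma(h)=1-\frac{h^TF_{aug}^{-1}h}{h^TF_{obs}^{-1}h}.$$
Let $\mu_1^A\ge\dots\ge\mu_p^A$ be the eigenvalues of $F_{aug}^{-1}F_{obs}$. If $v_m$ is the $m$-th eigenvector, then $\gamma(F_{aug}v_m)=1-\mu_m^A$. The Jacobian of the noiseless EM map at $\lambda_*$ is $I-F_{aug}^{-1}F_{obs}$. Thus $\mu_m^A$ is the rate of the $m$-th mode in both algorithms. GBD plot $\gamma$ on the eigenvectors of $F_{obs}$, which are these modes when $F_{aug}$ is scalar.

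### 2.3. The hit-and-run operator

Let $P_\theta$ be the orthogonal projection of $L^2(\lambda)$ onto the functions that are constant in direction $\theta$. Define
$$H=\frac1\omega\int P_\theta\,d\theta,\qquad \mu_m=s_m(H).$$
This is the transition operator of hit-and-run with target $\lambda$ (Rudolf and Ullrich, 2013). When $H$ is compact, the $\mu_m$ are its eigenvalues. Since $Hf(X)=E[E[f(X)\mid L]\mid X]$, it is also the information operator of the missing data model (Bickel et al., 1993).

Put $a=\sqrt\lambda$ and $b=(\omega R\lambda)^{-1/2}$, with $b=0$ where $R\lambda=0$. Multiplication by $a$ turns $H$ into $T^*T$, where
$$T=bRa,\qquad T^*T(x,y)=\frac{a(x)a(y)\,b(\ell_{xy})^2}{|x-y|^{D-1}}.\tag{2.1}$$

**Lemma 2.1.** *For all partitions and all $m\le p$ we have $\mu_m^A\le\mu_m$. Along refining partitions that generate the two Borel $\sigma$-algebras, $\mu_m^A\to\mu_m$ for every $m$.*

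So data augmentation is slow precisely when hit-and-run on the phantom is fast.

## 3. A motivating example

Consider the density
$$\lambda^\circ(x)\propto(1-|x|^2)^{(D-2)/2}\,\mathbf 1_{\{|x|<1\}},$$
and denote its rates by $\mu_m^\circ$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$.

**Proposition 1.** *For $\lambda=\lambda^\circ$, the operator $H$ acts on $\mathcal P_k\ominus\mathcal P_{k-1}$ as the scalar $\frac{D-1}{k+D-1}$. This eigenvalue has multiplicity $\binom{k+D-1}{D-1}$.*

This computation belongs to the family of exact spectra cited above, and we include a short direct proof. For the uniform disc the rates are
$$1,\ \tfrac12,\tfrac12,\ \tfrac13,\tfrac13,\tfrac13,\ \dots$$
Hence $m(\mu_m^\circ)^2\to1/2$ for $D=2$. Likewise $m(\mu^\circ_m)^3\to4/3$ for $D=3$.

## 4. The slowest tracer distribution

**Theorem 1 (majorization and rigidity).** *For every $D\ge2$, every $\lambda$ and every $M\ge1$,*
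$$\mu_1+\dots+\mu_M\ \ge\ \mu_1^\circ+\dots+\mu_M^\circ.\tag{4.1}$$
*Equality holds for $M=D+2$ if and only if $\lambda$ is obtained from $\lambda^\circ$ by a translation and a dilation.*

In the fine grid limit, therefore, $\lambda^\circ$ maximizes the average correlation of the $M$ best mixing modes, for all $M$ at once. In the plane,
$$\mu_2+\mu_3+\mu_4\ge\tfrac43,$$
with equality only for a uniform disc. In space the uniform ball is not extremal.

**Remark 1.** For convex nondecreasing $\Phi$, Abel summation turns (4.1) into
$$\sum_{m\le M}\Phi(\mu_m)\ge\sum_{m\le M}\Phi(\mu_m^\circ).\tag{4.2}$$
For example, planar hit-and-run satisfies $\operatorname{Tr}H^k\ge\zeta(k-1)$ for all $k\ge3$, where $\zeta$ is the Riemann zeta function.

**Remark 2.** For $M\le D+1$, inequality (4.1) is the familiar test with linear functions; compare Lemma 3 of Bou-Rabee et al. (2024). The new content is the case of larger $M$ and the rigidity. The proof counts ridge polynomials, a classical tool in tomography (Logan and Shepp, 1975).

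## 5. Asymptotic analysis of the rates

### 5.1. Arbitrary planar distributions

For $D=2$ define
$$\mathcal E(\lambda)=\frac1{\pi^2}\int_{\{R\lambda>0\}}\frac{R(\lambda^2)}{(R\lambda)^2}\,d\ell\ \in(0,\infty].$$

**Theorem 2 (Weyl law without regularity).** *For every planar $\lambda$:*

1. *$\big(\sum_{m\le M}\mu_m^2\big)^{1/2}\le2+\sqrt{\mathcal E(\lambda)\log M}$ for all $M\ge2$;*
2. *$\displaystyle\liminf_{m\to\infty}m\mu_m^2=\lim_{M\to\infty}\frac1{\log M}\sum_{m\le M}\mu_m^2=\mathcal E(\lambda)$;*
3. *$\mathcal E(\lambda)\ge1/2$.*

By part 1 and Lemma 2.1, every model with $p\ge2$ segments has a mode with relaxation time
$$\frac1{\mu_p^A}\ge\frac{\sqrt p}{2+\sqrt{\mathcal E(\lambda)\log p}}.$$
This holds whatever the shapes of the segments and detectors. In particular, an MRI segmentation cannot avoid it.

Taking $\lambda$ uniform on a set in part 3 gives a purely geometric statement.

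**Corollary 1.** *Every bounded measurable set $\Omega\subset\mathbb R^2$ of positive area satisfies*
$$\int_{\{|\ell\cap\Omega|>0\}}\frac{d\ell}{|\ell\cap\Omega|}\ \ge\ \frac{\pi^2}2,$$
*and discs attain the bound.*

**Remark 3.** Suppose a chord of length $\sigma$ meets a convex curve at angles $\alpha,\beta$, at the points with arclength parameters $s_1,s_2$. Then (Santaló, 1976)
$$d\ell=\sigma^{-1}\sin\alpha\,\sin\beta\,ds_1ds_2.\tag{5.1}$$
So for smooth convex $\Omega$, the integral in Corollary 1 is the Möbius invariant energy $E(\partial\Omega)$ of O'Hara and Solanes (2015). In that case the inequality is theirs. The spectral proof needs neither a regular boundary nor connectedness.

### 5.2. Convex masks

**Assumption 1.** There is a convex body $K\subset\mathbb R^2$ such that $\lambda\le C\mathbf 1_K$ and $R\lambda\ge c\sigma$ almost everywhere, where $\sigma(\ell)=|\ell\cap K|$.

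This allows discontinuities, lesions and cold interior regions. Let $\kappa$ be the curvature measure of $\partial K$, which assigns to each arc the turning angle of its tangent. The atoms of $\kappa$ are the corners of $K$.

**Theorem 3 (Weyl law on a convex mask).** *Under Assumption 1:*

1. *$m\mu_m^2\to\mathcal E(\lambda)$, whether this value is finite or not;*
2. *$\mathcal E(\lambda)<\infty$ if and only if $\iint\log^+\frac1{|z-z'|}\,\kappa(dz)\kappa(dz')<\infty$;*
3. *$\mu_m\to0$ if and only if $K$ has no corner.*

When $\mathcal E$ is finite, the correlation curve is therefore $1-\sqrt{\mathcal E/m}\,(1+o(1))$. Equivalently, about $\mathcal Ek^2$ modes have relaxation time at most $k$. For a uniform ellipse with axis ratio $r$, direct integration gives $\mathcal E=(r+1/r)/4$.

A phantom bounded above and below on a whole square behaves differently. In the fine grid limit, infinitely many of its modes have bounded relaxation time.

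### 5.3. Fully three-dimensional data

For $D=3$ and $\xi\in\mathbb S^2$, let $w(x,\xi)$ be the mean of $\lambda(x)/R\lambda(\ell)$ over the lines $\ell\ni x$ orthogonal to $\xi$. Put $w=0$ where $\lambda(x)=0$.

**Theorem 4 (Weyl law in space).** *Let $K\subset\mathbb R^3$ be a convex body with $C^2$ boundary, and let $q\ge0$. Suppose that $\lambda$ vanishes outside $K$ and is comparable to $\operatorname{dist}(x,\partial K)^q$ inside. Then*
$$\lim_{m\to\infty}m\mu_m^3=\frac1{24}\int_K\int_{\mathbb S^2}w(x,\xi)^3\,d\xi\,dx\ \in[\tfrac43,\infty).$$

## 6. Discussion

Our results describe an ideal scanner, with the small noise limit taken before the grid is refined. They do not cover finite counts, attenuation or time-of-flight data.

Two mathematical questions remain open. First, for an arbitrary planar density we obtain the lower limit and the logarithmic mean of $m\mu_m^2$, but we do not know whether the limit always exists. Second, we have not shown that discs are the only measurable sets giving equality in Corollary 1.

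## Appendix A. Known results on singular values

**(A1)** The quantity $\|\cdot\|_*$ is equivalent to a complete norm, and $s_m(USV)\le\|U\|s_m(S)\|V\|$ (Simon, 2005). Since
$$\|S\|_*^{2D}=\sup_{\tau>0}\tau^{2D}\#\{m:s_m(S)>\tau\},$$
the power $\|\cdot\|_*^{2D}$ is subadditive over orthogonal direct sums.

**(A2)** Suppose $\|S-S_n\|_*\to0$, and $m\,s_m(S_n)^{2D}\to W_n<\infty$ as $m\to\infty$. Then $W_n$ has a finite limit $W$, and $m\,s_m(S)^{2D}\to W$. This follows from Ky Fan's inequality $s_{m+m'-1}(S+S')\le s_m(S)+s_{m'}(S')$ with $m'=\lceil\varepsilon m\rceil$.

**(A3)** (Cwikel, 1977.) For functions $f,g$ on $\mathbb R^D$,
$$\|g(-i\nabla)f\|_*^{2D}\le C\|f\|_{2D}^{2D}\,\sup_{\tau>0}\tau^{2D}|\{|g|>\tau\}|.$$

**(A4)** (Birman and Solomyak, 1977.) Let $S\ge0$ be a classical pseudodifferential operator of order $-1$ on $\mathbb R^D$, with compactly supported kernel and principal symbol $\mathfrak p$. Then
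$$m\,s_m(S)^D\to(2\pi)^{-D}|\{(x,\xi):\mathfrak p(x,\xi)>1\}|.$$

## Appendix B. Proofs

### B.1. Proof of Lemma 2.1

Let $f=f_j$ on $Q_j$ and put $v_j=\lambda_{*j}f_j$. Let $\mathcal Z$ be the $\sigma$-algebra generated by the bin containing $L$. Then
$$v^TF_{aug}v=Ef(X)^2,\qquad v^TF_{obs}v=E\big(E[f(X)\mid\mathcal Z]\big)^2\le\langle f,Hf\rangle$$
by Jensen's inequality. The max–min principle gives $\mu_m^A\le\mu_m$.

Now fix an $m$-dimensional space $V\subset L^2(\lambda)$. For $f\in V$, let $f_n$ be its conditional expectation on the $n$-th pixel partition. By martingale convergence, $f_n\to f$ and $E[f_n(X)\mid\mathcal Z_n]\to E[f(X)\mid L]$ in $L^2$, uniformly on the unit sphere of $V$. Taking the supremum over $V$ gives $\liminf\mu_m^A\ge\mu_m$. ∎

### B.2. Proof of Proposition 1

Put $q=(D-2)/2$ and $x_\perp=x-(x\cdot\theta)\theta$. Let $\tau$ have density proportional to $(1-\tau^2)^q$ on $[-1,1]$. Then
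$$P_\theta f(x)=E f\big(x_\perp+\tau\sqrt{1-|x_\perp|^2}\,\theta\big).$$
Odd moments of $\tau$ vanish, so $H$ preserves $\mathcal P_k$. For $f$ homogeneous of degree $k$, the part of $Hf$ of degree $k$ is
$$\tilde f(x)=E f(x_\perp+i\tau|x_\perp|\theta),$$
where the mean is over $\tau$ and $\theta$.

Fix $|x|=1$ and write $\theta=\sin\psi\,x+\cos\psi\,e$, with $e\perp x$ a unit vector. The angle $\psi$ is independent of $e$ and has density proportional to $\cos^{2q}\psi$ on $(-\pi/2,\pi/2)$. A direct calculation gives $x_\perp+i\tau|x_\perp|\theta=W_1x+W_2e$, where
$$\zeta_\pm:=W_1\pm iW_2=(1\mp\tau)\cos\psi\,\exp(\mp i\psi).$$
For fixed $e$ expand $f(W_1x+W_2e)=\sum_{j=0}^kc_j\zeta_+^j\zeta_-^{k-j}$. Evaluating this polynomial identity at $(W_1,W_2)=(1,0)$ shows that $\sum_jc_j=f(x)$.

Put $\alpha=j+q$ and $\beta=k-j+q$. The beta integrals of Euler and Cauchy read
$$\int_{-1}^1(1-\tau)^\alpha(1+\tau)^\beta d\tau=\frac{2^{\alpha+\beta+1}\Gamma(\alpha+1)\Gamma(\beta+1)}{\Gamma(\alpha+\beta+2)},$$
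$$\int_{-\pi/2}^{\pi/2}\cos^{\alpha+\beta}\psi\,\exp(i(\beta-\alpha)\psi)\,d\psi=\frac{\pi\,\Gamma(\alpha+\beta+1)}{2^{\alpha+\beta}\Gamma(\alpha+1)\Gamma(\beta+1)}.$$
Their product is $2\pi/(k+D-1)$. Dividing by its value at $k=0$ gives $E\zeta_+^j\zeta_-^{k-j}=\frac{D-1}{k+D-1}$ for every $j$. Hence $\tilde f=\frac{D-1}{k+D-1}f$.

As $H$ is self-adjoint, it acts by this scalar on $\mathcal P_k\ominus\mathcal P_{k-1}$. Polynomials are dense, so there are no other eigenvalues. ∎

### B.3. Proof of Theorem 1

Write $S_M$ and $S_M^\circ$ for the two sides of (4.1).

*Step 1: the inequality.* Since $\lambda$ is a density, $\mathcal P_n\subset L^2(\lambda)$ has dimension $N_n=\binom{n+D}D$. Its subspace $\mathcal R_{n,\theta}$ of polynomials constant in direction $\theta$ has dimension $r_n=\binom{n+D-1}{D-1}$ and is fixed by $P_\theta$.

Let $\Pi_n$ be the orthogonal projection onto $\mathcal P_n$. Extending an orthonormal basis of $\mathcal R_{n,\theta}$ to one of $\mathcal P_n$ gives
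$$\operatorname{Tr}(\Pi_nP_\theta\Pi_n)\ge r_n,\tag{B.1}$$
with equality if and only if $P_\theta$ vanishes on $\mathcal P_n\ominus\mathcal R_{n,\theta}$. The $m$-th eigenvalue of $\Pi_nH\Pi_n$ is at most $\mu_m$. Averaging over $\theta$, we obtain
$$S_{N_n}\ge\operatorname{Tr}(\Pi_nH\Pi_n)\ge r_n.\tag{B.2}$$

By Proposition 1, $S^\circ_{N_n}=\sum_{k\le n}\binom{k+D-2}{D-2}=r_n$. On $N_n\le M\le N_{n+1}$ the sequence $S_M$ is concave and $S_M^\circ$ is affine. Their difference is nonnegative at both ends, hence throughout. This proves (4.1).

*Step 2: consequences of equality.* Suppose $S_{D+2}=S^\circ_{D+2}$. Since $N_1<D+2<N_2$, the concave nonnegative difference vanishes on all of $[N_1,N_2]$. So for $n=1,2$ there is equality in (B.2), and in (B.1) for almost every $\theta$.

It follows that $P_\theta\mathcal P_n=\mathcal R_{n,\theta}$ for these $n$ and $\theta$. Thus $H$ preserves $\mathcal P_n$, and its eigenvalues there are $\mu_1,\dots,\mu_{N_n}$. Therefore
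$$H=\frac{D-1}{D+1}\quad\text{on }\mathcal P_2\ominus\mathcal P_1.\tag{B.3}$$

*Step 3: spherical symmetry.* Let $\Sigma$ be the covariance of $X$, and put
$$Y=\Sigma^{-1/2}(X-EX),\qquad e=\frac{\Sigma^{-1/2}\theta}{|\Sigma^{-1/2}\theta|},\qquad Y_\perp=Y-(Y\cdot e)e.$$
Then $P_\theta$ is conditional expectation given $Y_\perp$. Since $Y\cdot e\in\mathcal P_1\ominus\mathcal R_{1,\theta}$, we have $E[Y\cdot e\mid Y_\perp]=0$.

Hence the characteristic function $\phi$ of $Y$ satisfies $e\cdot\nabla\phi(\xi)=0$ whenever $\xi\perp e$. This holds for almost every $e$, and by continuity for all $e$. So $\phi$ is radial and $Y$ is spherically symmetric.

*Step 4: identification.* By Step 2, $E[(Y\cdot e)^2\mid Y_\perp]$ is a polynomial of degree at most two. Spherical symmetry forces
$$E[(Y\cdot e)^2\mid Y_\perp]=c_0-c_1|Y_\perp|^2\tag{B.4}$$
for all $e$, with constants independent of $e$. Taking expectations gives $c_0=1+(D-1)c_1$.

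Apply (B.3) to $|Y|^2-D\in\mathcal P_2\ominus\mathcal P_1$. Comparing quadratic parts gives
$$(1-c_1)\big(I-E_\theta[ee^T]\big)=\frac{D-1}{D+1}I.$$
The matrix $E_\theta[ee^T]$ is therefore scalar, and it has trace one. So it equals $I/D$, and $c_1=1/(D+1)$.

Let $u$ be a unit eigenvector for the smallest eigenvalue of $\Sigma$. Then $(e\cdot u)^2\ge(\theta\cdot u)^2$, with strict inequality almost everywhere unless $\Sigma$ is scalar. Both sides have mean $1/D$, so $\Sigma$ is scalar.

Finally put $m_k=EY_1^{2k}$. Spherical symmetry gives $EY_1^{2k}Y_j^2=m_{k+1}/(2k+1)$ for $j\ne1$. Take $e$ to be the last coordinate vector in (B.4), multiply by $Y_1^{2k}$ and integrate:
$$\frac{1+c_1(2k+D-1)}{2k+1}\,m_{k+1}=c_0m_k.$$
This determines all moments of the bounded symmetric variable $Y_1$, and hence the law of $Y$.

So at most one density gives equality, up to translation and dilation. The density $\lambda^\circ$ does so, and these maps preserve the $\mu_m$. ∎

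### B.4. Proof of Theorem 2

For weights $a$ on $\mathbb R^D$ and $b$ on $Z$, let $\langle b^2\rangle(x,\xi)$ be the mean of $b^2$ over the lines through $x$ orthogonal to $\xi$. Put
$$W(a,b)=\frac1D\Big(\frac{|\mathbb S^{D-2}|}2\Big)^D\int_{\mathbb R^D}\int_{\mathbb S^{D-1}}\big(a^2\langle b^2\rangle\big)^D\,d\xi\,dx.$$
For the weights in (2.1), this equals $\mathcal E(\lambda)$ when $D=2$, and the constant in Theorem 4 when $D=3$. We use the following lemma, proved in B.5.

**Lemma B.1.** *Let $D\in\{2,3\}$. Let $a,b$ be bounded, real and measurable, and let $a$ have bounded support. Then $m\,s_m(bRa)^{2D}\to W(a,b)$.*

*Part 1.* On a line with $0<R\lambda<\infty$, let $f=\lambda/R\lambda$ be the conditional density and $F$ its distribution function. Fix $0<\delta<1$. Split the kernel (2.1) as $k'+k''$, where $k'$ keeps the pairs with $|F(x)-F(y)|\le\delta$ on the line $\ell_{xy}$.

Polar coordinates give $\int k'(x,y)a(y)\,dy\le2\delta a(x)$. By the Schur test, $k'$ has operator norm at most $2\delta$.

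If $s,s'$ are the positions of $x,y$ on their line, then $dx\,dy=|s-s'|\,ds\,ds'\,d\ell$. Hence
$$\iint(k'')^2=\frac2{\pi^2}\int d\ell\iint_{F(s')-F(s)>\delta}\frac{f(s)f(s')}{s'-s}\,ds\,ds'.$$
Put $u=F(s)$ and $u'=F(s')$. The Cauchy–Schwarz inequality gives
$$\frac1{s'-s}\le\frac1{(u'-u)^2}\int_s^{s'}f(v)^2\,dv.$$
So the inner double integral is at most
$$\int f(v)^2\iint_{\substack{0\le u\le F(v)\le u'\le1\\ u'-u>\delta}}\frac{du\,du'}{(u'-u)^2}\,dv\ \le\ \log\frac1\delta\int f^2.$$
Here we used that, for fixed $u'-u=r$, the variable $u$ ranges over a set of length at most $r$.

Thus $\iint(k'')^2\le2\mathcal E\log(1/\delta)$. Since $\mu_m\le2\delta+s_m(k'')$, Minkowski's inequality with $\delta=M^{-1/2}$ proves part 1.

*Part 2.* Put $a_n=a\mathbf 1_{\{a\le n\}}$ and $b_n=b\mathbf 1_{\{b\le n\}}$. By (A1), $\mu_m\ge s_m(b_nRa_n)^2$. Lemma B.1 and monotone convergence give the first inequality in
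$$\mathcal E\le\liminf m\mu_m^2\le\liminf\frac{\sum_{m\le M}\mu_m^2}{\log M}\le\limsup\frac{\sum_{m\le M}\mu_m^2}{\log M}\le\mathcal E.$$
The last inequality follows from part 1.

*Part 3.* Use (4.2) with $\Phi(\mu)=\mu^2$, together with part 2 and $\sum_{m\le M}(\mu_m^\circ)^2\sim\frac12\log M$. ∎

### B.5. Proof of Lemma B.1

We need three estimates. The second is of the type proved by Janson and Wolff (1982).

**Lemma B.2.** *Let $D\in\{2,3\}$.*

*(a) We have $\|Ra\|_*\le C\|a\|_{2D}$. If $D=2$ and the lines of a set $F$ have directions in a set $\Theta$, then $\|\mathbf 1_FRa\|_*^4\le C|\Theta|\,\|a\|_4^4$.*

*(b) Let $D=3$. Let $k$ be a symmetric kernel on $K\times K$, for a measurable set $K$, with $0\le k(x,y)\le g(\ell_{xy})|x-y|^{-2}$. Put $G(x)=\int g(x+\mathbb R\theta)^{3/2}d\theta$. Then*
$$\sup_m m\,s_m(k)^3\le C\int_KG^2.$$

*(c) For every ball $B$, we have $\|bR\mathbf 1_B\|_*\le C_B\|b\|_{2D}$.*

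Suppose first that $a,b$ are smooth. The kernel (2.1) then defines a classical pseudodifferential operator of order $-1$. Writing it as an integral over directions gives the principal symbol
$$a(x)^2\int b(x+\mathbb R\theta)^2\,2\pi\delta(\theta\cdot\xi)\,d\theta=\frac{\pi|\mathbb S^{D-2}|}{|\xi|}\,a^2\langle b^2\rangle.$$
The claim is now (A4).

In general, take a ball $B$ containing a neighbourhood of the support of $a$. We may assume that $b$ vanishes on lines missing $B$. Choose uniformly bounded smooth $a_n\to a$ and $b_n\to b$, converging almost everywhere and in $L^{2D}$, with $a_n$ supported in $B$. Write
$$bRa-b_nRa_n=(b-b_n)Ra+b_nR(a-a_n).$$
By Lemma B.2(a) and (c), this tends to zero in $\|\cdot\|_*$. Also $W(a_n,b_n)\to W(a,b)$ by bounded convergence. Apply (A2). ∎

### B.6. Proof of Lemma B.2

(a) By the Fourier slice theorem, $R^*R$ is the Fourier multiplier $C/|\xi|$. In the plane, restricting to directions in $\Theta$ gives the multiplier $2\pi|\xi|^{-1}\mathbf 1_{\{\xi^\perp\in\Theta\}}$. Apply (A3) to the square roots of these multipliers.

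(b) We may assume $\int_KG^2<\infty$. Polar coordinates give $|\{y:k(x,y)>\tau\}|\le G(x)\tau^{-3/2}$. Fix $\mu>0$ and put $\tau(x)=(G(x)/\mu)^2$. Let $k'$ be the part of $k$ where $k>\max(\tau(x),\tau(y))$, and let $k''=k-k'$. Integrating the distribution function gives
$$\int k'(x,y)\,dy\le3\mu,\qquad \iint(k'')^2\le2\int_K\int_0^{\tau(x)}2G(x)\tau^{-1/2}\,d\tau\,dx=\frac8\mu\int_KG^2.$$
So $k'$ has norm at most $3\mu$, and at most $8\mu^{-3}\int_KG^2$ singular values of $k$ exceed $4\mu$.

(c) For $D=3$, use (b) with $g=b^2$ and the Cauchy–Schwarz inequality.

For $D=2$, consider the lines $x_2=ux_1+v$ with $|u|\le1$. On them $d\ell$ is comparable to $du\,dv$. Up to bounded factors, the adjoint of $R$ at $x$ integrates over the line $v=x_2-ux_1$ of the $(u,v)$-plane. For $x\in B$ these dual lines have bounded slope, so $dx$ is comparable to their line measure.

Thus, up to bounded multipliers, the adjoint of $bR\mathbf 1_B$ is a restriction of $Rb$ in the $(u,v)$-plane, and (a) applies. Exchange the coordinates to treat the remaining lines. ∎

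### B.7. Proof of Theorem 3

*Step 1: corners.* Let $x_0$ be a corner. Then $K$ lies in a wedge with vertex $x_0$ and opening less than $\pi$. So there are $\eta>0$ and an interval $\Theta$ of directions with the following property. Every line with direction in $\Theta$ that meets $K\cap B(x_0,\eta r)$ has its whole chord in $B(x_0,r)$.

Let $f_r=\mathbf 1_{B(x_0,r)}$. On these lines $E[f_r(X)\mid L]=1$. For small $r$, Assumption 1 gives
$$\langle f_r,Hf_r\rangle\ge c|\Theta|\,|K\cap B(x_0,\eta r)|\ge cr^2\ge c\|f_r\|_{L^2(\lambda)}^2.$$
As $f_r/\|f_r\|$ tends weakly to zero, $H$ is not compact. Then $\mathcal E=\infty$ by Theorem 2, and the integral in part 2 is infinite because $\kappa$ has an atom. All three claims hold in this case, so from now on $\kappa$ has no atoms.

*Step 2: dyadic caps.* Scale $\partial K$ to length one. For $j\ge1$ let $\mathcal D_j$ be the family of its dyadic arcs of length $2^{-j}$. Write $NI$ for the arc concentric with $I$ and $N$ times as long, or for the whole curve if that length exceeds one. Put
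$$\Delta_n=\sum_{j\ge n}\sum_{I\in\mathcal D_j}\kappa(I)^2.$$
Similar square sums characterize curves of finite Möbius energy (Bishop, 2025).

On a convex curve, arc distance is comparable to Euclidean distance. The sum $\sum_{j\ge1}(\kappa\otimes\kappa)\{\text{arc distance}\le2^{-j}\}$ lies between $\Delta_1$ and $3\Delta_1$. Hence the integral in part 2 is finite if and only if $\Delta_1<\infty$.

For $I\in\mathcal D_j$ let $C_I$ be the convex hull of $3I$. An arc of length $l$ and turning angle $\varphi$ stays within $l\varphi$ of its initial tangent. Therefore
$$|C_I|\le C4^{-j}\kappa(3I).\tag{B.5}$$
Also $\operatorname{diam}C_I\le3\cdot2^{-j}$. So there is an integer $N=N(K)\ge3$ such that
$$J\in\mathcal D_{j'},\quad j'\ge j,\quad C_J\cap C_I\ne\emptyset\quad\Longrightarrow\quad3J\subset NI.\tag{B.6}$$
In particular, each cap meets at most $N$ caps of its own generation.

Let $\rho(\ell)$ be the length of the shorter arc cut off by $\ell$. Let $F_I$ be the set of lines for which $2^{-j-1}<\rho\le2^{-j}$ and the midpoint of this arc lies in $I$. Up to null sets, the $F_I$ partition the lines meeting $K$.

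For $\ell\in F_I$ the chord lies in $C_I$, and $\sigma\ge c2^{-j}$. The chord is parallel to a tangent to $3I$, so the directions of $F_I$ have measure at most $\kappa(3I)$.

Put $T_n=\mathbf 1_{\{\rho>2^{-n}\}}T$. Its weights are bounded, so Lemma B.1 applies to it.

*Step 3: compactness.* Fix $x\in K$. A line through $x$ with $\rho\le2^{-n}$ cuts off an arc contained in $3I$, for some $I\in\mathcal D_n$ with $x\in C_I$. There are at most $N$ such $I$. Jensen's inequality now gives
$$\|T-T_n\|^2\le\sup_xP(\rho(L)\le2^{-n}\mid X=x)\le\frac N\pi\max_{I\in\mathcal D_n}\kappa(3I)\to0.$$
This completes part 3.

*Step 4: the grazing lines.* We claim that
$$\|T-T_n\|_*^4\le C\Delta_n.\tag{B.7}$$
The sets $U_j=\bigcup_{I\in\mathcal D_j}C_I$ decrease, and their areas tend to zero by (B.5). For $I\in\mathcal D_j$ and $k\ge0$ put
$$E_{I,k}=C_I\cap(U_{j+k}\setminus U_{j+k+1}).$$
These sets partition $C_I$ up to a null set. By (B.5) and (B.6), $|E_{I,k}|\le C4^{-j-k}\kappa(NI)$.

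On $F_I$ we have $b^4\le C4^j$, and $a$ is bounded. Lemma B.2(a) therefore yields
$$\|\mathbf 1_{F_I}T\mathbf 1_{E_{I,k}}\|_*^4\le C4^j\kappa(3I)|E_{I,k}|\le C4^{-k}\kappa(NI)^2.$$

Fix $k$. Sets $E_{I,k}$ from different generations are disjoint, and each meets at most $N$ sets of its own generation. So the arcs can be divided into $N+1$ classes, within each of which these sets are disjoint. The $F_I$ are disjoint too, so each class gives an orthogonal direct sum.

We also have $\sum_{I\in\mathcal D_j}\kappa(NI)^2\le C\sum_{I\in\mathcal D_j}\kappa(I)^2$. Hence (A1) gives
$$\Big\|\sum_{j\ge n}\sum_{I\in\mathcal D_j}\mathbf 1_{F_I}T\mathbf 1_{E_{I,k}}\Big\|_*\le C2^{-k/2}\Delta_n^{1/4}.$$
The sum of these operators over $k$ is $T-T_n$. This proves (B.7).

If $\Delta_1<\infty$, then $\Delta_n\to0$. Lemma B.1, (A2) and monotone convergence then give $m\mu_m^2\to\mathcal E<\infty$.

*Step 5: the converse.* Suppose $\mathcal E<\infty$. Since $(R\lambda)^2\le\sigma R(\lambda^2)$, we have $\int_{\{\sigma>0\}}d\ell/\sigma<\infty$.

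Take $I=[s,s+h]\in\mathcal D_j$, with $j$ so large that $5h<1/2$ and $\kappa(5I)\le\pi/2$. Consider the chords with endpoints
$$s_1\in[s-2h,s-h],\qquad s_2\in[s+2h,s+3h].$$
They satisfy $\sigma\le5h$ and
$$\sigma\sin\alpha=\int_{s_1}^{s_2}\sin\kappa([s_1,u])\,du\ge h\sin\kappa(I).$$
The same bound holds for $\beta$. By (5.1), these chords contribute at least $5^{-4}\sin^2\kappa(I)$ to $\int d\ell/\sigma$.

The families of chords for different $I$ are disjoint up to null sets, because $s_2-s_1\in[3h,5h]$ determines the generation. Thus $\Delta_1<\infty$.

This proves part 2, and part 1 for finite $\mathcal E$. For infinite $\mathcal E$, part 1 follows from Theorem 2. ∎

### B.8. Proof of Theorem 4

The function $\delta(x)=\operatorname{dist}(x,\partial K)$ is concave on $K$. On at least half of any chord it is therefore at least half of its maximum on that chord. Hence $\lambda/R\lambda\le C/\sigma$ along each chord, where $\sigma=|\ell\cap K|$.

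Put $T_n=\mathbf 1_{\{R\lambda\ge1/n\}}T$, which has bounded weights. The kernel of $(T-T_n)^*(T-T_n)$ satisfies the hypothesis of Lemma B.2(b) with
$$g_n=C\sigma^{-1}\mathbf 1_{\{0<R\lambda<1/n\}}.$$

Since $\partial K$ is $C^2$, every boundary point is touched from inside by a ball of a fixed radius $r$. Suppose $\delta=\delta(x)\le r/2$, and let $\nu$ be the normal at the boundary point nearest to $x$. Comparison with the ball at that point gives
$$\sigma(x+\mathbb R\theta)\ge2\sqrt{\delta(2r-\delta)+(r-\delta)^2(\theta\cdot\nu)^2}\ge c\big(\sqrt\delta+|\theta\cdot\nu|\big).$$
At all other points $\sigma\ge r$. Consequently
$$\int\sigma(x+\mathbb R\theta)^{-3/2}\,d\theta\le C\delta(x)^{-1/4},$$
and the right side is square integrable on $K$.

By Lemma B.2(b) and dominated convergence, $\|T-T_n\|_*\to0$. Lemma B.1, (A2) and monotone convergence give $m\mu_m^3\to W(a,b)<\infty$.

Finally, $M^{-2/3}S_M\to\frac32W(a,b)^{1/3}$ and $M^{-2/3}S_M^\circ\to\frac32(4/3)^{1/3}$. Theorem 1 gives $W(a,b)\ge4/3$. ∎
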